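# The number of tableaux needed by a construction method in parametric programming

Claude

*Autonomous unpublished manuscript*

A linear program with two parameters in the objective function divides a convex parameter region into $N$ areas. We ask how often areas must be recalculated if they are found by passing from neighbour to neighbour while only $K$ simplex tableaux can be stored. Rebuilding a tableau from a recorded basis counts as one recalculation. We give a randomized method with $O(N/K)$ recalculations on average, and with none at all, with probability near one, when $K$ is a large multiple of $\sqrt N$.

When the region is a disc, these orders are optimal among methods guided only by the part of the figure already found (the first for $K\le c\sqrt N$). Deterministic methods of this kind need on the order of $N$ tableaux to avoid recalculation. On a rectangle the lower bounds hold, up to logarithmic factors, for methods that use only the topology of the part found.

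*Key words:* Parametric Linear Programming, Construction Method, Storage of Tableaux, Randomized Algorithm.

## 1. Basic concepts

Let a two-parameter LP-problem be given:

$$\text{(P)}\qquad h(\lambda,\mu)=\max\{(c_0+\lambda c_1+\mu c_2)'x \mid Ax\le b,\ x\ge 0\},\qquad(\lambda,\mu)\in\mathscr X .$$

As in Klein Haneveld, van der Meer and Peters [7], the feasible set is bounded and has interior points, and $c_1,c_2$ are linearly independent. In [7] the region $\mathscr X$ is a rectangle. We allow any compact convex set with interior points.

Fix a lexicographic perturbation. An *area* is the part of $\mathscr X$ on which some lexicographically feasible basis is optimal, provided this part has interior points. By [7, Corollary 3 and Theorem 4], the areas cover $\mathscr X$, their interiors are disjoint, and every edge that meets $\operatorname{int}\mathscr X$ is a common edge of two *neighbours*. The subroutine CROSS of [7] obtains the tableau of either neighbour from that of the other. The $N$ areas form the *figure*.

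The authors of [7] remark that multiple calculations of an area cannot be wholly avoided unless many tableaux are stored. We ask how many are needed, and what is lost by storing fewer.

A *construction method* has $K$ registers, each holding one tableau. Its memory for polygons and lists of basic variables is not restricted. It starts with the tableau of an area containing a prescribed point of $\operatorname{bd}\mathscr X$, and must calculate every area by means of two operations:

- CROSS, applied to a stored tableau and an edge of its area;
- RESTORE, which rebuilds the tableau of a previously calculated area from its basis.

The result may be put in any register. Let $M$ be the number of *multiple calculations*, that is, of operations which produce an area calculated before.

A single tableau determines the whole problem, so a lower bound must specify what guides the method. We call a method *local* if its choices depend only on the areas calculated so far, on their edges, and on the values of $h$ on them. It is *topological* if its choices depend only on these areas and edges up to a homeomorphism of $\mathscr X$ that fixes the boundary. The tests made in [7], whether ring points coincide and whether an edge lies in $\operatorname{bd}\mathscr X$, are of this kind. A *randomized* method may also toss coins. The problem is fixed before the tosses.

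The method of [7] and reverse search [1] save storage by returning to earlier solutions. The closest work on avoiding such returns concerns graph searching and scheduling. Ilcinkas, Nisse and Soguet [6] show that deterministic monotone search of an unknown tree can require linearly many searchers; Theorem 2(a) uses the same kind of adversary. Dereniowski and Osula [3] obtain a square-root bound for subgraphs of a grid, using the grid coordinates. Brázdil et al. [2] study the storage needed when the tree is produced by a given branching process. We know of no earlier sublinear bound for arbitrary unknown trees. Section 2 proves one and derives the following theorem from it.

**Theorem 1.** *For every $K\ge50$ there is a randomized topological method with $K$ registers, which need not know $N$, such that for every problem* (P) *and every $\mathscr X$:*

(a) $\Pr(M>0)\le(600N/K^2)^2$;

(b) $\mathrm E\,M\le 10800\,N/K$.

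*Moreover:*

(c) *If registers may be added on demand, a variant always has $M=0$ and uses an expected number $O(\sqrt N)$ of registers.*

Below, $c$ and $C$ are positive absolute constants and $N$ is sufficiently large.

**Theorem 2.** *Let $\mathscr X$ be a disc, and let a local method with $K$ registers be given. Each of the following holds for some nondegenerate problem with at most $N$ areas.*

(a) $M\ge (N-1)/4-K$, *if the method is deterministic.*

(b) $\Pr(M=0)\le CK/\sqrt N$.

(c) $\mathrm E\,M\ge cN/K$, *if $K\le c\sqrt N$.*

**Theorem 3.** *Let $\mathscr X$ be a rectangle, and let the method be topological. Then Theorem 2(a) holds with the bound $cN-K$. Parts* (b) *and* (c) *hold with $N/\log N$ in place of $N$ in the inequalities.*

Our method rests on a decomposition of the remaining work. A *hole* is a connected component of the neighbour graph of the areas not yet calculated. An open connected plane set stays connected when finitely many points are removed. Hence the holes correspond to the components of $\operatorname{int}\mathscr X$ minus the calculated areas, and a topological method can recognize them.

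A *task* $(Z;U_1,\dots,U_k)$, $k\ge1$, consists of a calculated area $Z$ and some holes bordering $Z$. Its *size* is the number of areas in these holes, which is unknown to the method. The holes are listed in the order in which they are met going clockwise round $Z$, from the edge by which $Z$ was entered. For the first area we go from the starting point.

To *execute* the task, apply CROSS to the first edge of $Z$ that leads into $U_1$. This gives a new area $Z'$. The rest of $U_1$ falls into holes $U'_1,\dots,U'_l$, all bordering $Z'$. The *successors* of the task are

$$(Z;U_2,\dots,U_k)\quad\text{if }k\ge2,\qquad\qquad(Z';U'_1,\dots,U'_l)\quad\text{if }l\ge1 .$$

The initial task consists of the first area and all holes.

**Lemma 4.** *The tasks form a rooted tree with $N-1$ nodes, each with at most two successors. This tree does not depend on the order of execution. The size of a task is the number of nodes in its subtree.*

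**Proof.** Tasks that are present at the same time have different holes, and different holes contain no neighbouring areas. So executing one task does not affect another. Each execution calculates one new area and hands the other areas of the task to its successors. ∎

## 2. The construction method

The registers are numbered $1,\dots,K$ and used as a stack with bottom $K$. Each occupied register holds a task and the tableau of its area.

*Step 1.* Calculate the first area, and stop if it is all of $\mathscr X$. Otherwise put the initial task in register $K$. Start with an empty reserve list.

*Step 2.* Let $r,r+1,\dots,K$ be the occupied registers, and set $w:=\min(r,K-r)$. If $w\ge8$, then with probability $8/w$ choose $i$ uniformly from $\{1,\dots,w\}$ and exchange the contents of registers $r$ and $r+i$.

*Step 3.* Execute the task in register $r$ and remove it. Put a single successor in register $r$. Put two successors in registers $r$ and $r-1$, in the order in which they were defined.

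*Step 4.* If register 7 is occupied, an *overflow* has occurred. In that case move all tasks to the reserve list, recording bases in place of tableaux, and clear the registers. If any register is still occupied, go to 2.

*Step 5.* If the reserve list is empty, stop. Otherwise move one of its tasks to register $K$, call RESTORE for its tableau, and go to 2.

### Comments

Without Step 2 this is depth-first search, in which a large task can climb the stack and leave many small ones underneath. The exchanges push such a task down again without having to recognize it. They become more frequent as free registers run short.

A *round* begins when Step 1 or Step 5 places a task in register $K$. It ends when all registers are clear. Multiple calculations occur only in Step 5, and each overflow causes fewer than $K$ of them.

### Proof of the algorithm

By Lemma 4 every task is executed once, so all areas are found. We prove the three parts of Theorem 1 in turn.

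**(a)** We show that a round which begins with a task of size $s$ satisfies

$$\Pr(\text{overflow})\le(600s/K^2)^2. \tag{1}$$

Let $s_j$ be the size of the task in register $j$, and put

$$y(j)=\Big(\frac1j-\frac1K\Big)^2=\frac{(K-j)^2}{j^2K^2},\qquad \Phi=\sum_{j=r}^K y(j)\,s_j .$$

At the start $\Phi=0$. At an overflow $\Phi\ge y(7)>1/128$. We claim that, whenever $\Phi<1/128$, the conditional expected change of $\Phi$ in one pass through Steps 2 and 3 satisfies

$$\mathrm E\,\Delta\Phi\le 2304\,s/K^4. \tag{2}$$

Note that $r\ge8$ in Step 2. If $w<8$, then $K-r\le7$, and so $\Delta\Phi\le s\,y(r-1)\le256s/K^4$.

Now let $w\ge8$. Put

$$p=\frac8w,\qquad \rho=\Big(\frac{w+1}{w-1}\Big)^2<2,\qquad \sigma=s_{r+1}+\dots+s_{r+w}.$$

Since $r\ge w$ and $K-r\ge w$, we have $y(r-1)\le\rho\,y(r)$. One of $r$ and $K-r$ equals $w$, so for $1\le i\le w$

$$\frac{y(r+i)}{y(r)}=\Big(1-\frac i{K-r}\Big)^2\Big(1+\frac ir\Big)^{-2}\le\Big(1+\frac iw\Big)^{-2}.$$

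The average of these ratios is at most $\int_0^1(1+t)^{-2}dt=\tfrac12$.

If the executed task has size $s'$, its successors contribute at most $\rho\,y(r)(s'-1)$ to the new value of $\Phi$. The task originally in register $r$ is executed with probability $1-p$. Otherwise it moves to a register whose average weight is at most $y(r)/2$. Each of the next $w$ tasks is executed with probability $p/w$. Therefore

$$\mathrm E\,\Delta\Phi\le y(r)\,s_r\Big[(1-p)\rho+\frac p2-1\Big]+\rho\,y(r)\Big[\frac{8\sigma}{w^2}-1\Big].$$

The first bracket is nonpositive, because $(w-8)(w+1)^2\le(w-4)(w-1)^2$. For the second term there are two cases.

- If $r\le K/4$, then $w=r$, and $y(j)\ge1/(16r^2)$ for $j\le2r$. Hence $\sigma\le16r^2\Phi<w^2/8$, and the term is negative.
- If $r>K/4$, then $K-r\le3w$, so $y(r)/w^2\le9/(rK)^2\le144/K^4$. As $\sigma\le s$, the term is at most $2\cdot8\cdot144\,s/K^4$.

This proves (2).

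Stop the process when $\Phi\ge1/128$ for the first time, or else at the end of the round. There are at most $s$ passes, so the final value of $\Phi$ has expectation at most $2304s^2/K^4$. Markov's inequality gives (1), since $128\cdot2304<600^2$. Applied to the first round, (1) gives (a).

**(b)** Let $D=\lfloor K^2/2400\rfloor$, so that $D\ge K^2/4800$. By (1), a round that begins with size $s\le2D$ overflows with probability at most $s/(8D)\le1/4$. Define

$$g(s)=\frac s{4D}+\frac{2(s-D)_+}{D},$$

where $t_+=\max(t,0)$. This function is increasing and superadditive.

We prove by induction on $s$ that a round beginning with size $s$, together with all rounds descending from it, has at most $g(s)$ overflows on average. Let $t_1,t_2,\dots$ be the sizes of the tasks which the round sends to the reserve list. Their sum is less than $s$, so $\sum g(t_i)\le g(s)$.

If $s\le2D$, the expected number of overflows is at most $s/(8D)+g(s)/4\le g(s)$.

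Let $s>2D$. The tasks of size greater than $s-D$ in the subtree of the round form a path from its root. Let $v$ be the last of them. Deleting the proper descendants of $v$ leaves a tree with at most $D$ nodes. The proof of (1) used only the tree, so (1) applies to this smaller tree too. With the same coin tosses, the rounds on the two trees agree until $v$ is executed. Hence $v$ is executed in our round with probability at least $3/4$.

In that event every $t_i$ is at most $s-D$. It follows that $\sum(t_i-D)_+\le s-2D$, whether none, one or several of the $t_i$ exceed $D$. Thus $\sum g(t_i)\le g(s)-2$. The expected number of overflows is therefore at most $1+g(s)-\frac34\cdot2<g(s)$, which completes the induction.

Consequently $\mathrm E\,M\le K\,g(N)\le9KN/(4D)\le10800N/K$.

**(c)** Perform rounds with $K_i=50\cdot2^i$ in place of $K$, for $i=0,1,\dots$. After an overflow keep all tableaux, and collect all unfinished tasks in one list. Treat this list as a dummy task whose successors are its first member and the rest of the list, and begin the next round with it.

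The resulting tree has at most $2N$ nodes. By (1), round $i$ overflows with conditional probability at most $(1200N/K_i^2)^2$. It adds at most $K_i$ tableaux to those already stored. So the expected number of registers is at most

$$K_0+\sum_{i\ge0}2K_i\min\{1,(1200N/K_i^2)^2\}=O(\sqrt N).\qquad∎$$

## 3. Unfavourable examples

The examples are indexed by ordered binary trees $T$ with $q$ *forks*, each having two children, and $q+1$ leaves. Every node has a *gate*, which is a connected set of areas. A node is *opened* when an area of its gate is first calculated. An unopened node is *waiting* if it is the root or its parent has been opened. The examples will have two properties:

(i) No node can be opened before its parent.

(ii) What the method has seen depends on $T$ only through which of the opened nodes are forks.

Call a run *$\beta$-separated* if, at every moment and for every calculated area, the holes bordering that area contain the gates of at most $\beta$ waiting nodes.

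**Lemma 5.** *Suppose that the number of waiting nodes falls by $d$ during some period of a $\beta$-separated run. Then the period contains at least $d/\beta-K$ multiple calculations.*

**Proof.** At least $d$ nodes that were waiting at the start of the period are opened during it. Consider the holes which contained their gates at the start. Each is first entered by CROSS from a bordering area that was calculated before the period. At least $d/\beta$ different areas are used in this way. At most $K$ of them were in the registers at the start, and the others must be recalculated. ∎

**Lemma 6.** *Let $T$ be uniformly distributed, and independent of the coin tosses and of any other random choices in the example. Assume* (i) *and* (ii), *and let the run be $\beta$-separated with probability at least $1-1/(16q)$, where $\beta$ is a positive integer. Then*

$$\Pr(M=0)\le\frac{7\beta K}{\sqrt q},\qquad\text{and}\qquad \mathrm E\,M\ge\frac q{2304\,\beta^2K}\quad\text{if }q\ge576\beta^2K^2 .$$

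**Proof.** Fix all random choices except $T$. Write $+1$ when a fork is opened and $-1$ when a leaf is opened. These are the changes in the number of waiting nodes. The sequence has length $L=2q+1$, sum $-1$, and nonnegative proper partial sums. By (i) and (ii) it determines the run, and hence $T$. Such sequences and the trees are counted by the same Catalan number, so the sequence is uniformly distributed.

By the cycle lemma [4], every arrangement of $q$ plus signs and $q+1$ minus signs has exactly one cyclic shift with nonnegative proper partial sums. We may thus regard our sequence as the shift of a uniformly random arrangement.

Let $Y$ be the sum of a fixed block of $\ell\le q$ consecutive terms of that arrangement. The probability of $i$ plus signs in the block is

$$\binom\ell i\binom{L-\ell}{q-i}\Big/\binom Lq\ \le\ \frac3{\sqrt\ell}, \tag{3}$$

where we used $2^k/(2\sqrt k)\le\binom k{\lfloor k/2\rfloor}\le2^k/\sqrt k$. The same formula shows that $\Pr(Y=-d)\ge\Pr(Y=d)$ for $d>0$.

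If a separated run has $M=0$, Lemma 5 shows that at most $\beta K$ nodes are ever waiting. Then $|Y|\le\beta K$. Taking $\ell=q$ in (3) gives

$$\Pr(M=0)\le\frac{3(\beta K+1)}{\sqrt q}+\frac1{16q}\le\frac{7\beta K}{\sqrt q}.$$

For the second assertion let $d=2\beta K$ and $\ell=36d^2$, and take $B=\lfloor L/\ell\rfloor\ge8$ disjoint blocks. By (3), each has $|Y|<d$ with probability at most $1/2$. So each has $Y\le-d$ with probability at least $1/4$.

The shift cuts at most one block. In a separated run, every other block with $Y\le-d$ accounts for at least $K$ multiple calculations, by Lemma 5. Hence

$$\mathrm E\,M\ge K\Big(\frac B4-1-\frac B{16}\Big)\ge\frac{KB}{16}\ge\frac{Kq}{16\ell}=\frac q{2304\,\beta^2K}.\qquad∎$$

**Proof of Theorem 2.** Take the unit disc, with starting point $(0,-1)$. Give the root the upper half of the circle, and give the children of each fork the two halves of its arc. Let $a_v(\lambda,\mu)$ be an affine function, chosen independently of $T$, which vanishes on the chord of the arc of $v$ and is positive on the side of the arc. Consider

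$$\max\Big\{\sum_{v\in T}a_v(\lambda,\mu)\,x_v\ \Big|\ 0\le x_v\le1\Big\}.$$

For example, for $q=1$ the objective may be taken as

$$\mu x_1+(\lambda+\mu-1)x_2+(\mu-\lambda-1)x_3 .$$

The areas are then the lower half disc, a triangle and two circular segments. With one register the triangle must be calculated twice.

For every $q\ge1$ the problem is nondegenerate and satisfies the assumptions of Section 1. It has $2q+2$ areas: the lower half disc, a triangle for each fork, and a segment for each leaf. Let the area of $v$ be its gate. Its neighbours are the areas of its children and of its parent (the lower half disc, for the root). On this area, $h$ is the sum of the functions $a_u$ over $v$ and its ancestors. Hence (i) and (ii) hold for local methods, and every run is 2-separated.

Put $q=\lfloor N/2\rfloor-1$. Lemma 6 gives (b) and (c) on average over $T$, and therefore for some $T$.

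For (a), declare the first $q$ opened nodes to be forks and all others to be leaves. This is consistent by (ii). The number of waiting nodes reaches $q+1$ and then falls to zero. Lemma 5 gives $M\ge(q+1)/2-K\ge(N-1)/4-K$. ∎

In a rectangle, chords can cut off only four disjoint caps, so the tree has to be placed in the interior. There a method might enter a subtree through some areas and keep others uncalculated as a way back. We now construct pieces that make it block this way itself.

We describe these figures by their neighbour graphs. *Every simple plane triangulation with at least four vertices is the neighbour graph of a figure in the rectangle, in which only the three outer vertices correspond to areas meeting the boundary.*

To see this, use Steinitz's theorem [5] to obtain a simple 3-polytope dual to the triangulation. Take a plane that cuts off just the vertex corresponding to the outer face, and send it to infinity by a projective map. The remaining part becomes a polyhedron that agrees with a trihedral cone outside a bounded set. Map this cone affinely onto the epigraph of the maximum of three fixed affine functions, whose three areas meet in $\operatorname{int}\mathscr X$. Then shrink the polyhedron towards the apex.

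The result is the epigraph of a maximum of affine functions $f_0,\dots,f_{N-1}$ with the required figure. That figure belongs to the nondegenerate problem

$$\max\Big\{\sum_{i\ge1}(f_i-f_0)\,x_i\ \Big|\ \sum x_i\le1,\ x\ge0\Big\}.$$

From now on, areas are called vertices. A *valve* is a simple triangulation of the sphere with two vertex-disjoint marked faces, the *entry* and the *exit*. It is *sealed* in a run if, just before the first exit vertex is calculated, its calculated unmarked vertices separate the exit from the entry.

The *plain valve* consists of five nested triangles, called layers $0,\dots,4$. Consecutive layers are joined as in an octahedron. Layer 0 is the entry and layer 4 is the exit.

Further valves are obtained from it as follows.

1. Choose a simple path $Q$ which avoids layer 0 and runs from a vertex $z$ of layer 4 to a vertex $z'$ of layer 1.
2. Slit the sphere along $Q$, doubling the edges and the inner vertices of $Q$.
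3. Identify $z$ with $z'$ through the slit. The graph stays simple, because their distance is at least 3. The slit becomes two faces, each bounded by a cycle.
4. Fill each of these faces with a fixed triangulated disc that has no chords and contains a face of three new vertices. Choose one of these two faces as the new exit.

Let $\mathscr W$ be the finite set of all these valves, including the plain one.

**Lemma 7.** *Let a valve be part of a figure, with the starting area on its entry side. Fix the rest of the neighbour graph and the coin tosses of a topological method. Then some choice of this valve from $\mathscr W$ is sealed. For that choice the run agrees with the run on the plain valve until layer 4 is about to be entered.*

**Proof.** Run the method on the plain valve until it is about to calculate its first vertex $z$ in layer 4. Let $S$ be the set of calculated vertices in layers 1 to 3. If $S$ separates the exit from the entry, the plain valve is sealed.

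Otherwise there is a path $Q$ of uncalculated vertices, avoiding layer 0, from $z$ to a vertex $z'$ of layer 1. The calculated vertices form a connected set. So $S$ contains a path $R$ from a neighbour of $z$ to a vertex of layer 1. That vertex is a neighbour of $z'$, since layer 1 is a triangle.

Modify the valve along $Q$, and attach whatever lay beyond the old exit to the new one. Up to homeomorphism, the figure changes only inside a hole. The method therefore makes the same choices so far, and next calculates the merged vertex $z=z'$.

Before the modification, $Q$ and $R$ together formed a cycle, so the two banks of the slit lay on different sides of it. Afterwards $R$ and the merged vertex form a cycle of calculated vertices which separates the two inserted discs. Choose the exit in the disc that this cycle separates from the entry. ∎

**Proof of Theorem 3.** Represent each node of $T$ by a chain of $k$ valves, the exit of each being the entry of the next. The last exit is the gate of the node. Into the gate of a fork insert a fixed triangulation having two faces that are vertex-disjoint from each other and from the gate. These faces are the entries of the chains of the two children. The entry of the root is the outer face.

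The figure has $O(kq)$ areas, and all degrees are bounded by an absolute constant $\Delta$. Properties (i) and (ii) hold for topological methods.

Suppose every chain contains a sealed valve. Once a node has been opened, no path of uncalculated vertices leads from beyond its gate to the entry of its chain. Now take two waiting nodes with different parents. For one of these parents, one waiting node lies in its subtree and the other does not. Their gates therefore lie in different holes. So a hole contains at most two waiting gates, and the run is $2\Delta$-separated.

Against a deterministic method take $k=1$. Keep each valve plain until its layer 4 is about to be entered, and then replace it as in Lemma 7. This changes nothing that the method has seen. Declare the first $q$ opened nodes to be forks. Lemma 5 gives $M\ge(q+1)/(2\Delta)-K$, and $q$ can be taken proportional to $N$.

Against a randomized method, choose the valves for all possible nodes uniformly and independently from $\mathscr W$. Whether a valve is sealed is decided before its exit is reached, so it does not depend on the later valves of its chain. By Lemma 7 and induction on $k$, a given chain has no sealed valve with probability at most $(1-1/|\mathscr W|)^k$.

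For a suitable $k=O(\log q)$, all $2q+1$ chains therefore contain a sealed valve with probability at least $1-1/(16q)$. Apply Lemma 6 with $\beta=2\Delta$ and $q$ proportional to $N/\log N$. Its bounds hold on average, and hence for some tree and some choice of valves. ∎

## 4. Remarks

(A) Section 2 uses nothing about the figure except Lemma 4. It shows that any unknown binary tree with $s$ nodes can be generated from its root, each node once, with an expected maximum of $O(\sqrt s)$ open nodes. The proof of Lemma 6 shows that this order is best possible. The result thus applies to any backtracking enumeration whose tree is binary and does not depend on the order of search.

(B) If the sizes of the tasks were known, about $\log_2N$ registers would suffice. One puts the smaller successor on top, so that every task is at least as large as all those above it together. This is the familiar ordering principle of register allocation [8].

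A local method can apply the same rule with Euclidean measure in place of size. It then needs $O(\log(2/\delta))$ registers if every area occupies at least a fraction $\delta$ of $\mathscr X$. The examples for Theorem 2 therefore necessarily contain very small areas.

(C) Three questions remain open.

1. Theorem 3 does not cover methods that use coordinates. We do not know the worst-case order for such methods on a rectangle.
2. We do not know whether the logarithm in Theorem 3 can be removed.
3. If RESTORE is forbidden, a lost tableau must be recovered by a sequence of crossings. Theorem 1(a), Theorem 1(c) and all the lower bounds remain valid in that case. Our proof of Theorem 1(b) does not carry over.
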